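# Private Nonconvex Optimization with a Hidden Transcript: The Limit of Noise Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive gradient differences privately find a point with gradient norm $\widetilde O((\sqrt d/m)^{2/3})$ for a smooth nonconvex empirical risk. Here $d$ is the dimension and $m$ is the number of records times the privacy budget. The analysis pays for every message, so a trusted curator that releases only the final model might be expected to do better. We prove that it cannot when $d$ is polynomially larger than $\sqrt m$, provided it uses the data only through the empirical risk. For such mechanisms, even with unlimited computation, the minimax rate is
$$\min\{(\sqrt d/m)^{2/3},\ d/m\}$$
up to logarithmic and $d^{o(1)}$ factors. When the number of records is sufficiently large in terms of the dimension and the privacy budget, the same lower bound holds for every private mechanism. The proof rests on the impossibility of stable local choices on a regular tree.

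## 1. Introduction

Private training usually protects the whole sequence of model updates. In a decentralized network this is necessary, because the messages are exposed. The PRDO method of Fan, Luo and Zhang [1] lowers the cost of this protection through two sensitivity bounds, one for a gradient and one for a gradient difference. Its authors also observe that the messages determine all past search directions, so mixing adds no privacy. This raises a question. Suppose that the same two bounds hold, but a trusted curator aggregates the queries and hides the transcript. How much further can the noise be reduced?

Let $m$ be the total number of records times the privacy budget, and put $\kappa=\sqrt d/m$. Private variants of recursive momentum [2] and related estimators reach gradient norm $\widetilde O(\kappa^{2/3})$ [3–5], with analogous guarantees for untrusted servers [6]. Hiding the iterates can amplify privacy for convex objectives [7]. For nonconvex objectives, a warm start from the exponential mechanism gives $\widetilde O(d^{2/3}/m)$ when the diameter of the search domain is treated as a constant [8].

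The best lower bound that we know in the literature has order $\kappa$, up to a factor $\sqrt{\log(1/\delta)}$, and already holds for convex losses [3]. Arora et al. [3] also argue informally, using the oracle bounds of [9], that $\kappa^{2/3}$ is difficult to improve by privatizing individual queries. Such arguments do not constrain a curator who knows the entire objective and randomizes only the output.

We make three contributions.

**(i)** We determine the minimax rate of *aggregate mechanisms*, which may depend on the empirical risk in any way. With normalized problem parameters, the exponent $2/3$ is optimal up to logarithms whenever $d\ge m^{1/2+\zeta}$, for any fixed $\zeta>0$.

**(ii)** For $d\le\sqrt m$, we show that the rate is $d/m$, up to logarithmic and $d^{o(1)}$ factors. Pure privacy attains this rate, so the usual $\sqrt d$ advantage of approximate privacy disappears.

**(iii)** We extend the lower bound to all private mechanisms, including those that sample or clip individual records, once the data set is sufficiently large.

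## 2. Problem and Preliminaries

### 2.1. Problem formulation

As in [1], each of $n$ nodes has $N$ record slots. We identify a record with its loss $\ell_{ir}:\mathbb R^d\to\mathbb R$ and an empty slot with the zero loss. The objective of a data set $D$ is
$$f_D(x)=\frac1{nN}\sum_{i,r}\ell_{ir}(x).$$
A mechanism releases one point $\hat x\in\mathbb R^d$. Its error is $\mathbb E\|\nabla f_D(\hat x)\|$.

### 2.2. Differential privacy preliminaries

Two data sets are adjacent if one is obtained from the other by emptying one slot. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$$
for all adjacent $D,D'$ and all measurable $O\subseteq\mathbb R^d$. Only the final point has to be private.

**Definition 1 (Aggregate mechanism).** A mechanism is *aggregate* if the law of $\mathcal A(D)$ depends on $D$ only through the function $f_D$.

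An aggregate mechanism may evaluate $f_D$ and its derivatives exactly at every point, use any noise, and perform unlimited computation. Examples are output perturbation, objective perturbation, Gibbs sampling, and full-batch gradient methods. The recursion of [1] is aggregate when run with full batches, inactive clipping, and trusted averaging. Minibatch sampling and active per-record clipping are not aggregate.

## 3. Proposed Construction

We index hard objectives by the vertices $q$ of a regular tree. Neighboring vertices receive nearly equal objectives, but any approximate stationary point locates $q$ within a bounded distance. No randomized rule can make such a local choice stably, because finite subtrees have large boundaries [10]. Three components make neighboring objectives as close as possible.

**Slow wells.** A random code $\phi$ of dimension $O(\rho)$ satisfies $\|\phi(u)-\phi(v)\|^2\approx\operatorname{dist}(u,v)/\rho$ near $q$. A quadratic well centered at $\phi(q)$ changes by about $\rho^{-1/2}$ when $q$ moves one edge. We construct a smooth well that changes by only $O(1/\rho)$ near its center.

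**Transport.** A valley built from these wells leads from a long, coarse code of $q$ to a short, fine one. Only reaching the first code requires a sensitive term. Refining the location and shortening its description are almost free.

**Selection.** A smooth selector lets many such problems reuse one workspace. Their short outputs together form a long code for a new tree, and we repeat the construction.

The starting idea is that a graph can embed coarsely in Hilbert space without admitting stable local choices [11]. The wells combine Lasry–Lions regularization [12] with the averaging along geodesics used to verify property A for trees [13]. The valley adapts a classical device from black-box lower bounds [14].

## 4. Analysis

Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/10$.

**Assumption 1 (Record losses).** Every loss is $C_g$-Lipschitz and has an $L_s$-Lipschitz gradient. We call such losses *admissible*.

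Let $\mathcal R$ be the minimax error of $(\varepsilon,\delta)$-DP mechanisms over admissible data sets with $f_D(0)-\inf f_D\le\Delta$. Let $\mathcal R_{\rm agg}\ge\mathcal R$ be the same quantity for aggregate mechanisms. Define
$$m=nN\varepsilon,\qquad \kappa=\frac{\sqrt d}{m},\qquad H=\Big(\frac{L_s\Delta}{C_g^2\kappa}\Big)^{2/3},$$
so that $C_g\kappa\sqrt H=(C_gL_s\Delta)^{1/3}\kappa^{2/3}$.

**Assumption 2 (Parameter range).** $\kappa\le L_s\Delta/C_g^2\le1$.

For $C_g=L_s=\Delta=1$, this is the nontrivial range $\kappa\le1$.

### 4.1. Privacy analysis

The lower bounds use only one consequence of privacy. For adjacent data sets,
$$\operatorname{TV}(\mathcal A(D),\mathcal A(D'))\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le0.6\,\varepsilon.\tag{1}$$

Suppose that $nN\ge2$ and that both $2f$ and $nN(f'-f)$ are admissible. Fill all slots but one with $\frac{nN}{nN-1}f$. The objective is then $f$, and filling the last slot with $nN(f'-f)$ changes it to $f'$. An aggregate mechanism therefore satisfies
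$$\operatorname{TV}(\mathcal A(f),\mathcal A(f'))\le0.6\,\varepsilon.\tag{2}$$

### 4.2. Stationarity and privacy

**Theorem 1 (Rate of aggregate mechanisms).** *For every integer $J\ge5$ there is $d_0(J)$ such that, under Assumptions 1–2 and for $d\ge d_0(J)$,*
$$\mathcal R_{\rm agg}\ \ge\ \frac{C_g\kappa}{\log^{2J+3}d}\,\sqrt{\min\{H,\ d^{\,1-4/J}\}}.\tag{3}$$
*Conversely, in every dimension,*
$$\mathcal R_{\rm agg}=O\Big(\min\Big\{\underbrace{C_g\kappa\sqrt{H\log(1/\delta)}}_{\text{recursive differences}},\ \underbrace{C_g\kappa\sqrt d\,\log(2m)}_{\text{exponential mechanism}}\Big\}\Big).\tag{4}$$

The new part is (3). The upper bounds follow from known methods [3–5, 15], and Appendix H gives short proofs.

**Theorem 2 (Arbitrary mechanisms).** *Under the hypotheses of (3), there is a finite $N_0(d,J,\varepsilon)$ such that (3) holds with $\mathcal R$ in place of $\mathcal R_{\rm agg}$ whenever $nN\ge N_0(d,J,\varepsilon)$.*

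**Remark 1 (The two regimes).** If $H\le d^{1-\zeta}$ for a fixed $\zeta>0$, choose $J\ge4/\zeta$. The rate is then $(C_gL_s\Delta)^{1/3}\kappa^{2/3}$ up to logarithms, including its dependence on $C_g$, $L_s$ and $\Delta$. In general, letting $J$ grow slowly with $d$ gives the lower bound $d^{-o(1)}C_g\kappa\sqrt{\min\{H,d\}}$. This is consistent with [8], since the diameter is not bounded here.

**Remark 2 (Scope of Theorem 2).** The threshold $N_0$ supplied by our proof is very large, and we do not bound it by a polynomial in $d$. Theorem 2 is therefore most informative for fixed $\delta$ or for concentrated privacy [16]. Both lower bounds hold for $(\varepsilon^2/2)$-zCDP, which implies the bound $0.6\,\varepsilon$ in (1) by Pinsker's inequality. Under that notion, (4) holds without $\log(1/\delta)$. Thus, for $H\le d^{1-\zeta}$ and $nN\ge N_0$, recursive differences are optimal among all zCDP mechanisms up to a power of $\log d$.

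**Conclusions.** Hiding the transcript does not improve the exponent of recursive noise reduction for aggregate mechanisms in high dimension. In low dimension, the exponential mechanism is nearly optimal in this class. We do not determine the rate of mechanisms that inspect individual records when $nN$ is polynomial in $d$.

# Proof appendices

## A. Notation

For a function $F$, write
$$\|F\|_0=\sup|F|,\qquad\|F\|_1=\sup\|\nabla F\|,\qquad\|F\|_2=\operatorname{Lip}(\nabla F).$$
Their maximum is the $C^{1,1}$ norm. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

Let $\mathbb T$ be the 10-regular tree, with distance $|uv|$. A random family indexed by its vertices is *invariant* if every automorphism preserves its law. A map $\phi$ from the vertices to a Euclidean space is *$(\rho,\epsilon)$-accurate at $q$* if
$$\big|\,\|\phi(u)-\phi(v)\|^2-|uv|/\rho\,\big|\le\epsilon\quad\text{whenever }|qu|,|qv|\le400\rho.$$
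If two paths $[u,v]$ and $[u',v']$ in this ball share no edge, then $|uv'|+|vu'|=|uu'|+|vv'|$. Polarization gives
$$|\langle\phi(v)-\phi(u),\ \phi(v')-\phi(u')\rangle|\le2\epsilon.\tag{A.1}$$

Fix $J\ge5$, and take $d$ sufficiently large in terms of $J$. The construction uses an odd integer $p\ge1$ and an integer $r$ with
$$p^{2J}\le d,\qquad r\ge\max\{\sqrt d,\ p^{2J+6}\}.\tag{A.2}$$
Put $\rho_*=\frac54p^2r$ and $B=C_2p^2$, where the absolute integer $C_2$ is chosen in Appendix C.

## B. Slow wells

The first lemma supplies the gain in sensitivity on which the construction rests.

**Lemma B.1 (Slow well).** *There are absolute constants $\epsilon_0>0$ and $C_0\ge1$ with the following property. Let $\rho\ge C_0$, and let $\phi$ be $(\rho,\epsilon_0)$-accurate at $q$. There is a function $\Psi_q$ such that, writing $z=a-\phi(q)$, on the ball $\|z\|\le2$,*
$$\Psi_q(a)\ge2\|z\|^2-0.01,\qquad\langle\nabla\Psi_q(a),z\rangle\ge\tfrac12\Psi_q(a)-0.01.\tag{B.1}$$
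*Its $C^{1,1}$ norm on that ball is at most $C_0$, and $\Psi_q(a)>1$ for all $\|z\|\ge3/4$.*

*If $\phi$ is also accurate at a neighbor $q'$, then $\Psi_q-\Psi_{q'}$ has $C^{1,1}$ norm at most $C_0/\rho$ on the intersection of the two balls. The rule defining $\Psi_q$ commutes with automorphisms and uses $\phi$ only within distance $400\rho$ of $q$.*

*Proof.* Set $\tau=10^{-4}$ and $\epsilon_0=\tau^2/64$. The definitions below commute with translations, so we may compute with $\phi(q)=0$. Put
$$K(z)=\max_{|qv|\le300\rho}\langle z,\phi(v)\rangle\ge0.$$

*Step 1: a term that does not move with $q$.* For probability measures $\nu$ on $\{v:|qv|\le300\rho\}$, write $\mu=\mathbb E_\nu\phi$ and define
$$\Psi^{(0)}_q(a)=\min_\nu\big[\|a-\mu\|^2+\mathbb E_\nu\|a-\phi\|^2\big].$$
Expanding the squares gives
$$\Psi^{(0)}_q=2\|z\|^2-\max_\nu\big[4\langle z,\mu\rangle-\|\mu\|^2-\mathbb E_\nu\|\phi\|^2\big].$$
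The maximum is the convex conjugate, evaluated at $4z$, of a 2-strongly convex function of $\mu$. Hence the optimal $\mu(z)$ is unique and 2-Lipschitz, with $\mu(0)=0$ and $\nabla\Psi^{(0)}_q=4(z-\mu)$. It follows that
$$2\|z\|^2-4K\le\Psi^{(0)}_q\le2\|z\|^2,\qquad\langle\nabla\Psi^{(0)}_q,z\rangle\ge4\|z\|^2-4K.\tag{B.2}$$

By first-order optimality, every $v$ in the support of an optimal $\nu$ maximizes $\langle4z-2\mu,\phi(v)\rangle-\|\phi(v)\|^2$. This expression vanishes at $v=q$, so $\|\phi(v)\|\le8\|z\|$. For $\|z\|\le2$, accuracy then gives $|qv|\le257\rho$. Thus an optimizer for $q$ is feasible for $q'$, and conversely. Consequently $\Psi^{(0)}_q=\Psi^{(0)}_{q'}$ on the intersection of the balls.

*Step 2: one convex function for each directed edge.* For a directed edge $e$ with tail $u$, define
$$k_e(a)=\max_v\langle a-\phi(u),\ \phi(v)-\phi(u)\rangle.$$
The maximum ranges over paths $[u,v]$ that begin with $e$ and have length at most $300\rho$. Let
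$$\beta_e(a)=\min_{b}\Big[(k_e(b)-\tau)_++\frac{81}{\tau}\|a-b\|^2\Big].$$
This function does not depend on $q$.

Let $k=2\lceil\tau^2\rho\rceil$. Consider edges directed away from $q$ whose *level* $|qu|$ is at most $k$. For these edges $k_e$ is 18-Lipschitz. The Moreau envelope $\beta_e$ is therefore convex, has $\|\beta_e\|_1,\|\beta_e\|_2=O(1)$, and satisfies
$$(k_e-2\tau)_+\le\beta_e\le(k_e-\tau)_+.$$

*Step 3: bounded overlap.* Fix $\|z\|\le2$, and call $e$ active if $k_e(a)\ge\tau$. For an inactive edge, $\beta_e$ vanishes near $a$. For an active edge, (A.1) gives a vector $w_e=\phi(v)-\phi(u)$ with $\langle z,w_e\rangle\ge\tau/2$ and $\|w_e\|^2\le301$.

Distinct edges of the same level give edge-disjoint paths. If $s$ of them are active, then
$$(s\tau/2)^2\le4\Big\|\sum_ew_e\Big\|^2\le4(301s+2\epsilon_0s^2).$$
Hence $s\le10^4/\tau^2$. Each level has only $O(1)$ active edges.

*Step 4: average over levels.* Let $g_j$ be proportional to $j(k-j)$ for $0\le j\le k$ and zero otherwise, with $\sum_jg_j=1$. Define
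$$\Psi^{(1)}_q=8\sum_{e\text{ directed away from }q}g_{\operatorname{level}(e)}\,\beta_e.$$
By Step 3, its $C^{1,1}$ norm on the ball is $O(1)$.

Moving from $q$ to $q'$ reverses only the edge $qq'$, whose weight is zero. Every other level changes by one, so every weight changes by $O(k^{-2})$. Only $O(k)$ edges are active at any point. The difference therefore has $C^{1,1}$ norm $O(1/k)=O(1/\rho)$.

*Step 5: verify the inequalities.* For large $\rho$, we have $\|\phi(u)\|\le2\tau$ whenever $|qu|\le k$. Let $v$ attain $K(z)$, where $\|z\|\le2$. If $|qv|\le k$, then $K\le4\tau$. Otherwise each of the first $k$ edges of $[q,v]$ has $k_e\ge K-5\tau$, and so $\beta_e\ge K-7\tau$. In both cases,
$$\Psi^{(1)}_q\ge8K-0.01.\tag{B.3}$$

By (A.1), no edge is active at $z=0$, so $\Psi_q^{(1)}$ vanishes there. Convexity gives $\langle\nabla\Psi^{(1)}_q,z\rangle\ge\Psi^{(1)}_q$. With $\Psi_q=\Psi^{(0)}_q+\Psi^{(1)}_q$, inequalities (B.2) and (B.3) now give (B.1).

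For $\|z\|>2$, convexity along rays extends (B.3) to $\Psi^{(1)}_q\ge8K-0.005\|z\|$. Together with (B.1) and (B.2), this gives $\Psi_q>1$ for all $\|z\|\ge3/4$. ∎

From now on,
$$\iota=10^{-3}/C_0,\qquad\epsilon_1=\iota^4\epsilon_0/3.$$
Inequality (B.1) at $z=0$ and the Lipschitz bound imply
$$\Psi_q(a)\le0.03\quad\text{when }\|z\|\le10\iota.\tag{B.4}$$

## C. Tree codes

We next construct accurate codes and show how several short codes form a long one.

Fix $R\ge1$ with $800^2/(4R^2)\le\epsilon_1/3$. A *broadcast code of scale $\rho$* (cf. [17]) has $h=\lceil C_1\rho\rceil$ independent coordinates. Each is uniform on $\{\pm R/\sqrt h\}$ at one vertex and changes sign independently across each edge with probability $\frac12(1-e^{-1/(2R^2\rho)})$. The code is invariant, and
$$\mathbb E\|\phi(u)-\phi(v)\|^2=\psi(|uv|/\rho),\qquad\psi(s)=2R^2\big(1-e^{-s/(2R^2)}\big).$$
The function $\psi$ is 1-Lipschitz, and $|\psi(s)-s|\le\epsilon_1/3$ on $[0,800]$.

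Take a second copy $\mathbb T'$ of the tree and divide each edge into $p$ pieces of length $1/p$. Fix $o\in\mathbb T$. Place $X(o)$ at distance $i/p$ along a fixed directed edge of $\mathbb T'$, with $i$ uniform in $\{0,\dots,p-1\}$. Along each edge of $\mathbb T$ directed away from $o$, let $X$ take an independent simple random walk step on the subdivided tree.

Modulo automorphisms of $\mathbb T'$, the map $X$ is invariant. Invariance under automorphisms fixing $o$ is immediate. For a neighbor $o'$, the pair $(X(o),X(o'))$ is uniform over the $p$ orbits of directed pieces, so it has the same law as its reversal. Given this pair, the two halves of $\mathbb T$ evolve independently by the same rule. The law is thus also preserved by an automorphism exchanging $o$ and $o'$, and these automorphisms generate the group. In particular, reading an independent invariant family on $\mathbb T'$ through $X$ gives an invariant family on $\mathbb T$.

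Take $B$ independent walks $X_j$ and, independently of them, $B$ independent broadcast codes $\phi^j$ of scale $r$ on $\mathbb T'$. Let $u_j(q)$ be the original vertex nearest to $X_j(q)$. It is unique because $p$ is odd. Define
$$\Phi(q)=B^{-1/2}\big(\phi^j(u_j(q))\big)_{j\le B}.\tag{C.1}$$

**Lemma C.1 (Accuracy).** *For sufficiently large absolute $C_1,C_2$, each of the following fails at a given vertex with probability at most $e^{-r}$.*

1. *A broadcast code of scale $\rho\ge r$ is $(\rho,\epsilon_1)$-accurate.*
2. *The code (C.1) is $(\rho_*,\epsilon_1)$-accurate.*

*Proof.* *Step 1: broadcast codes.* A squared distance is an average of $h$ independent variables in $[0,4R^2]$. By Hoeffding's inequality, it deviates from its mean by more than $\epsilon_1/3$ with probability $2e^{-\Omega(C_1\rho)}$. There are $e^{O(\rho)}$ relevant pairs, so a large $C_1$ proves the first claim.

*Step 2: speed of one walk.* Follow a path of $s\le800\rho_*$ edges in $\mathbb T$. By invariance it may start at $o$. Let $Z_i$ be the distance of the walk from its start after $i$ steps. At fractional position $x$ on an edge of $\mathbb T'$, put $\chi=\frac45x(1-x)$.

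Away from the start, $Z-\chi$ has drift exactly $4/(5p^2)$. At an interior point, the drifts of $Z$ and $\chi$ are $0$ and $-4/(5p^2)$. At an original vertex, they are $4/(5p)$ and $\frac4{5p}(1-\frac1p)$. At the start, the drift of $Z-\chi$ is at least as large.

Let $Y$ be the maximum absolute value of the martingale part of $Z-\chi$ up to time $s$. Summing all increments bounds $Z_s$ from below. Summing those after the last visit to the start bounds it from above. Thus
$$|Z_s-4s/(5p^2)|\le2Y+O(1).$$
The martingale increments are $O(1/p)$ and $s=O(p^2r)$. The maximal Azuma inequality gives $\mathbb E\exp(Y^2/(Cr))\le2$ for an absolute $C$.

*Step 3: average the walks.* By independence, Cauchy–Schwarz and Markov's inequality,
$$\Pr\Big[\frac1B\sum_jY_j>\frac{\epsilon_1r}{12}\Big]\le2^Be^{-\Omega(Br)}.$$
Outside this event, the conditional mean of $\|\Phi(u)-\Phi(v)\|^2$ given the walks is within $2\epsilon_1/3$ of $|uv|/\rho_*$. Conditional Hoeffding bounds a further deviation of $\epsilon_1/3$ by $2e^{-\Omega(Br)}$. There are $e^{O(p^2r)}$ pairs and $B=C_2p^2$, so a large $C_2$ completes the proof. ∎

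## D. Transport between codes

We fix several smooth functions. The function $\vartheta$ is nondecreasing, equals 0 on $(-\infty,0.2]$, and equals 1 on $[0.8,\infty)$. The function $\sigma$ is nondecreasing, is the identity on $(-\infty,0.9]$, and is constant on $[1,\infty)$. Composing a well with $\sigma$ makes it constant outside the ball of radius $3/4$. The norm and difference bounds of Lemma B.1 then hold on the whole space, up to constants.

Put $R'=R/\iota^2+3$. Let $\pi$ and $\Gamma$ be smooth radial functions that vanish near the origin and are nondecreasing in the radius.

- The slope of $\pi$ is at most 4, equals 4 on $[\iota,2R']$, and vanishes beyond $3R'$.
- The function $\Gamma$ vanishes up to radius $R'$ and has slope $R'$ beyond $R'+1$.

Their first three derivatives are bounded independently of the dimension. If $\|c\|\le R'-3$, $\|c'-c\|\le\iota$ and $\|y-c\|\ge3\iota$, then
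$$\langle\nabla\Gamma(y)+\nabla\pi(y-c'),\ y-c\rangle\ge2\|y-c\|.\tag{D.1}$$
Both terms are nonnegative. For $\|y\|\le R'+1$, the second suffices, since the angle between $y-c'$ and $y-c$ has sine at most $1/3$. For larger $\|y\|$, the first suffices, since $(\|y\|-\|c\|)/(\|y\|+\|c\|)\ge2/R'$.

Let $I=\lceil\log_2(\rho_*/r)\rceil$ and $\rho_i=\max\{r,2^{-i}\rho_*\}$ for $0\le i\le I$. Let $\phi_i$ be a broadcast code of scale $\rho_i$. The variable $b=(b_0,\dots,b_I)$ has one block for each of these codes, and total dimension $O(p^2r)$.

**Lemma D.1 (Transport).** *Suppose that a code $\Phi$ is $(\rho_*,\epsilon_1)$-accurate at $q$ and that each $\phi_i$ is $(\rho_i,\epsilon_1)$-accurate at $q$. There are a function $V_q(t,a,b)$, with $t\in\mathbb R$, and a deterministic $V^\circ\ge V^\circ(0)=0$ such that:*

1. *If $\|a-\Phi(q)\|\le4\iota$ and $\|\nabla_{t,b}V_q\|\le1$, then $\|\iota^2b_I-\phi_I(q)\|\le\iota^2$.*
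2. *The $C^{1,1}$ norm of $V_q-V^\circ$ and the quantities $\|V^\circ\|_1,\|V^\circ\|_2$ are $O(\log d)$.*
3. *If the hypotheses also hold at a neighbor $q'$, then $V_q-V_{q'}$ has $C^{1,1}$ norm $O(r^{-1}\log d)$.*

*Proof.* *Step 1: interpolate the codes.* Regard $\phi_i(v)$ as a vector in block $i$. Consider the polygonal path through
$$0,\quad\phi_0(v)/\iota^2,\quad\dots,\quad\phi_I(v)/\iota^2.$$
Sample it, with weights independent of $v$, at points $c_0(v)=0,\dots,c_k(v)=\phi_I(v)/\iota^2$. We can take consecutive distances at most $\iota$ and $k=O(\log d)$.

On a segment with weights $w$ and $1-w$, the joint code $(\Phi,c_j)$ has scale $\rho$ given by
$$\frac1\rho=\frac1{\rho_*}+\iota^{-4}\Big(\frac{w^2}{\rho_i}+\frac{(1-w)^2}{\rho_{i+1}}\Big).$$
On the first segment, only the terms for $\Phi$ and $\phi_0$ occur. In all cases $\rho\ge\iota^4r/2$, and $\rho$ is at most the scale of every component involved. The errors sum to at most $\epsilon_0$. The joint code is therefore $(\rho,\epsilon_0)$-accurate at $q$. Let $\Psi_j(a,b)$ be its well.

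*Step 2: define the valley.* Choose a smooth partition of unity $\omega_0(t),\dots,\omega_k(t)$ with uniformly bounded derivatives. At most two consecutive members are nonzero at any time, $\omega_0=1$ for $t\le2$, and $\omega_k=1$ for $t\ge k+2$. Put
$$U(t,a,b)=\sigma\Big(\sum_j\omega_j(t)\Psi_j(a,b)\Big).$$
Wherever the argument of $\sigma$ is at most 1, the point $(a,b)$ is within $0.76$ of each active center. Hence $U$ has $C^{1,1}$ norm $O(1)$ and changes by $O(1/r)$ in that norm between neighbors.

Let $g$ be smooth, even, nonnegative and 1-Lipschitz, with $g(0)=0$ and $g'=1$ on $[1,\infty)$. Put $g_*(t)=g(t-k-3)-k-3$, so that $0\le g-g_*\le2k+6$. For a large absolute $A_0$, define
$$V_q=10\Big\{U+\big(1-\vartheta(t-1)\big)\pi(b)+\Gamma(b)+A_0\big[g_*+\vartheta(U)(g-g_*)\big]\Big\}.$$
With $V^\circ=10(\Gamma(b)+A_0g(t))$, claims 2 and 3 follow from the product and chain rules.

*Step 3: locate the stationary points.* Assume the hypotheses of claim 1, and let $c=c_j(q)$ for an active index $j$. When $\sum_i\omega_i\Psi_i\le1$, inequality (B.1) gives
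$$\Big\langle\nabla_b\sum_i\omega_i\Psi_i,\ b-c\Big\rangle\ge\frac12\sum_i\omega_i\Psi_i-0.01-5C_0\iota.\tag{D.2}$$
There are three cases.

If $0.2\le U\le0.8$, the right side is at least $0.085$. The coefficient of $\nabla_bU$ in $\nabla_bV_q$ is at least 10. The term $\Gamma$ vanishes. The term with $\pi$ is present only when $c=0$, and then it contributes nonnegatively. Hence $\|\nabla_bV_q\|\ge0.85/0.76>1$, a contradiction.

If $U>0.8$, then $\partial_tV_q=10A_0g'(t)+O(1)$, where the $O(1)$ does not depend on $A_0$. For large $A_0$ this forces $|t|\le1$, so $c=0$. By (B.4), $\|b\|\ge3\iota$. Inequalities (D.1) and (D.2) then give $\|\nabla_bV_q\|\ge20$, a contradiction.

Thus $U<0.2$, and $\partial_tV_q=10A_0g_*'(t)+O(1)$. This forces $t\ge k+2$. Hence $\Psi_k<0.2$, so $\|b-c_k(q)\|\le1$. This proves claim 1. ∎

## E. Reusing the workspace

Put $M=\log^2d$, $\eta_l=p^{-l-1}r^{-1/2}$, and
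$$|F|_l=\max\{\|F\|_1,\ B^{-l}\|F\|_2\}.$$

**Definition E.1 (Solver).** A *solver of level $l$* is a jointly invariant family consisting of functions $F_q$, a broadcast code $\phi$ of scale $r$, and a set of *good* vertices. The function $F_q$ ranges over a finite set. There are a deterministic $F^\circ\ge F^\circ(0)=0$ and a deterministic linear map $P$ with $\|P\|\le\iota^2$. For every good $q$ and every good neighbor $q'$:

- **(S1)** $\phi$ is $(r,\epsilon_1)$-accurate at $q$, and $\|\nabla F_q(x)\|\le1$ implies $\|Px-\phi(q)\|\le\iota^2$.
- **(S2)** $\|F_q-F^\circ\|_0\le M^{l+1}$ and $|F_q|_l,|F^\circ|_l\le M^{l+1}\sqrt B$.
- **(S3)** $\|F_q-F_{q'}\|_0$ and $|F_q-F_{q'}|_l$ are at most $M^{l+1}\eta_l$.

Fix $l<J$. Take $B$ independent copies $(F^j,\phi^j)$ of a level-$l$ solver on $\mathbb T'$, and independent walks $X_j$ as in Appendix C. Interpolate $F^j$ linearly along the edges of $\mathbb T'$, and let $W_j$ be the resulting function at $X_j(q)$. Call $q$ *ready* if all of the at most $2B$ vertices used in these interpolations are good. Write $\phi^j$ for $\phi^j(u_j(q))$.

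**Lemma E.1 (Selection).** *For ready $q$ there are a function $S_q(x,y_1,\dots,y_B)$ and a deterministic $S^\circ\ge S^\circ(0)=0$ such that:*

1. *If $\|\nabla_xS_q\|\le1$ and $\|\nabla_{y_j}S_q\|\le1$ for all $j$, then $\|\iota y_j-\phi^j\|\le\iota$ for all $j$.*
2. *$\|S_q-S^\circ\|_0=O(BM^{l+1})$ and $|S_q|_l,|S^\circ|_l=O(\sqrt BM^{l+1})$.*
3. *For ready neighbors, $\|S_q-S_{q'}\|_0$ and $|S_q-S_{q'}|_l$ are $O(M^{l+1}\eta_{l+1})$.*

*Proof.* *Step 1: a smooth first-index rule.* For $\xi\in\mathbb R^B$, let $\Sigma_j=\sum_{i\le j}\xi_i^2$ and
$$s_j(\xi)=\vartheta(\Sigma_j)-\vartheta(\Sigma_{j-1}).$$
These weights are nonnegative and sum to at most one. On $\{0,1\}^B$, they select the first coordinate equal to one.

The map $s:\ell_2^B\to\ell_1^B$ has its first three derivatives bounded independently of $B$. To see this, differentiate along a unit direction. Each derivative of $\vartheta(\Sigma_j)$ is a fixed smooth function of $(\Sigma_j,\Sigma_j',\Sigma_j'')$, and vanishes when $\Sigma_j>1$. Over the indices with $\Sigma_j\le1$, these three sequences start at zero and have total variations at most 1, 2 and 2, using Cauchy–Schwarz for the second. The sequence of derivatives of $\vartheta(\Sigma_j)$ therefore has total variation $O(1)$. This variation is the $\ell_1$ norm of the corresponding derivative of $s$. Polarization bounds the mixed derivatives.

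*Step 2: define the selector.* The $j$th code divided by $\iota$ is $(\iota^2r,\epsilon_0)$-accurate at $u_j(q)$. Let $\Psi_j$ be its well there. Put $U_j=\sigma(\Psi_j(y_j))$ and $\xi_j=\vartheta(U_j)$. With $A=CM^{l+1}$ for a large absolute $C$, set
$$S^\circ=10F^\circ(x)+\sum_j\Gamma(y_j),$$
$$S_q=S^\circ+A\sum_jU_j+\sum_js_j(\xi)\big[10(W_j-F^\circ)(x)+\pi(y_j-Px/\iota)\big].$$

*Step 3: locate the stationary points.* Assume the hypotheses of claim 1. If $0.2\le U_j\le0.8$, then $\|\nabla U_j\|\ge0.1$ by (B.1), and $\Gamma$ vanishes near $y_j$. By Step 1 and the value bound in (S2), the last sum has $y_j$-gradient $O(M^{l+1})$. For large $C$ this contradicts $\|\nabla_{y_j}S_q\|\le1$.

Thus $\xi$ is locally constant and belongs to $\{0,1\}^B$. Suppose that $j$ is its first nonzero coordinate. Then
$$\nabla_xS_q=10\nabla W_j-(P/\iota)^\top\nabla\pi,$$
so $\|\nabla W_j(x)\|\le1/2$. For large $d$ we have $M^{l+1}\eta_l\le1/2$. Properties (S3) and (S1) therefore give $\|Px/\iota-\phi^j/\iota\|\le\iota$.

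Since $U_j>0.8$, inequality (B.4) gives $\|y_j-\phi^j/\iota\|\ge3\iota$. By (B.1) and (D.1), $\|\nabla_{y_j}S_q\|\ge2$, a contradiction. Hence every $U_j<0.2$, which proves claim 1.

*Step 4: bound the norms.* The map $y\mapsto\xi$ acts block by block, so its derivative is $O(1)$ and $O(1)$-Lipschitz. By Step 1, $y\mapsto s(\xi)$ has $\ell_1$-valued $C^{1,1}$ norm $O(1)$. For any weights $\tilde s$ and functions $G_j$, the product rule gives
$$\Big\|\sum_j\tilde s_jG_j\Big\|_0+\Big|\sum_j\tilde s_jG_j\Big|_l=O\big(\|\tilde s\|_{C^{1,1}(\ell_1)}\big)\max_j\big(\|G_j\|_0+|G_j|_l\big).\tag{E.1}$$
The sum $\sum_jU_j$ has value $O(B)$, gradient $O(\sqrt B)$, and smoothness $O(1)$. The last two bounds also hold for $\sum_j\Gamma(y_j)$. These estimates prove claim 2.

Between ready neighbors, each $X_j$ moves by $1/p$ along an edge with good endpoints. Thus $W_j$ changes by at most $M^{l+1}\eta_{l+1}$ in both norms of (S3). Each $U_j$ changes by $O(1/r)$ in $C^{1,1}$. By the third-derivative bound of Step 1, $s(\xi)$ changes by $O(\sqrt B/r)$ in $C^{1,1}(\ell_1)$. Inequality (E.1) bounds the total change by
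$$O(M^{l+1})\,(\eta_{l+1}+B/r).$$
Finally, (A.2) gives $B/r\le C_2\eta_J\le C_2\eta_{l+1}$. This proves claim 3. ∎

## F. Recursive construction

We now alternate transport and selection. Each level reduces the sensitivity by a factor $p$ and increases the curvature by a factor $B=O(p^2)$, up to logarithms.

**Proposition F.1 (Existence of solvers).** *For each $l\le J$ there is a solver of level $l$ in dimension $O((l+1)p^2r)$. A given vertex fails to be good with probability at most $(3B)^ld^{-2}$.*

*Proof.* At every level, take fresh codes $\phi_0,\dots,\phi_I$ as in Appendix D. The output code is $\phi_I$, and the output map is $\iota^2b_I$. Let $K=C\log d$ for a large absolute $C$. All definitions below commute with automorphisms and involve finitely many finite-valued variables at each vertex. With Appendix C, this gives invariance and finite range.

*Step 1: level zero.* Let $\Phi$ be a broadcast code of scale $\rho_*$, and define
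$$F_q(t,a,b)=K\big[\Gamma(a)+\pi(a-\Phi(q))\big]+V_q(t,a,b),\qquad F^\circ=K\Gamma(a)+V^\circ.$$
Call $q$ good if all the codes are accurate there and at most $\log d$ coordinates of $\Phi$ change across each incident edge. The number of changes is binomial with mean $O(1)$. With Lemma C.1, this bounds the failure probability by $d^{-2}$.

Since $\|\nabla_aV_q\|=O(\log d)$, inequality (D.1) shows that $\|\nabla F_q\|\le1$ implies $\|a-\Phi(q)\|\le3\iota$. Lemma D.1 then gives (S1) and (S2). For good neighbors, $\|\Phi(q)-\Phi(q')\|=O(\eta_0\sqrt{\log d})$. The function $F_q$ therefore changes by $O(\eta_0\log^{3/2}d)$ in $C^{1,1}$, which proves (S3).

*Step 2: define the next level.* Take $S_q$ from Lemma E.1 and $\Phi$ from (C.1). Call $q$ good if it is ready and $\Phi,\phi_0,\dots,\phi_I$ are accurate there. The failure probability is at most
$$2B(3B)^ld^{-2}+d^{-2}\le(3B)^{l+1}d^{-2}.$$

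Let $\varsigma$ be a smooth radial map that is the identity up to radius $R+1$, takes values of norm at most $R+2$, and has bounded first and second derivatives. For $a=(a_1,\dots,a_B)$, put $\tilde a_j=\varsigma(\sqrt Ba_j)/\sqrt B$. Define
$$F^{+}_q=\frac{5K}B\,S_q(Bx,By)+\frac KB\sum_j\Big[\Gamma(\sqrt Ba_j)+\pi(\sqrt Ba_j-\iota By_j)\Big]+V_q(t,\tilde a,b).$$
Its reference function is obtained by replacing $S_q,V_q$ with $S^\circ,V^\circ$ and omitting $\pi$.

*Step 3: verify (S1).* Suppose that $\|\nabla F_q^+\|\le1$. The middle term has $y_j$-gradient at most $4K$. Hence the hypotheses of Lemma E.1(1) hold at $(Bx,By)$, and $\|\iota By_j-\phi^j\|\le\iota$ for all $j$.

Let $w$ be the fraction of indices with $\|\sqrt Ba_j-\phi^j\|\ge3\iota$. By (D.1), the middle term has $a$-gradient at least $2K\sqrt w$. The last term has $a$-gradient $O(\log d)$. For large $C$ this forces $\sqrt w\le\iota/(2R+2)$, and so
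$$\|\tilde a-\Phi(q)\|^2\le9\iota^2+(2R+2)^2w\le10\iota^2.$$
Lemma D.1(1) gives (S1).

*Step 4: verify (S2) and (S3).* The rescaling $S\mapsto B^{-1}S(B\,\cdot)$ divides values by $B$ and turns $|\cdot|_l$ into $|\cdot|_{l+1}$. The middle term does not depend on $q$. Its $\pi$ part has value $O(K)$, and the whole term has gradient $O(K\sqrt B)$ and smoothness $O(KB)$. The map $a\mapsto\tilde a$ has first derivative $O(1)$ and second derivative $O(\sqrt B)$.

Lemmas D.1 and E.1 now give the three required bounds
$$O(KM^{l+1}),\qquad O(KM^{l+1}\sqrt B),\qquad O(KM^{l+1}\eta_{l+1}).$$
Since $K=o(M)$, properties (S2) and (S3) hold at level $l+1$. ∎

## G. Privacy lower bounds

It remains to show that no stable rule can find stationary points of a solver. The first step below is the finite-cluster bound of [10], with its short proof.

**Lemma G.1 (No stable solution).** *Consider a solver whose vertices are good with probability at least $0.95$. No assignment of output laws to its functions has both of the following properties.*

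1. *For good $q$, the output satisfies $\|\nabla F_q\|\le1$ with probability at least $0.95$.*
2. *For good neighbors, the output laws have total variation distance at most $0.65$.*

*Proof.* *Step 1: finite clusters.* Let $\mathcal O$ be an invariant vertex set whose connected components are finite. Orient each component toward a uniformly chosen vertex of that component. Every vertex has at most one outgoing edge. By invariance, for neighbors $q,q'$,
$$\Pr[q,q'\in\mathcal O]=2\Pr[q\to q']\le\tfrac15\Pr[q\in\mathcal O].\tag{G.1}$$

*Step 2: level sets of the output densities.* Suppose that an assignment exists. It has finitely many output laws, so fix their densities with respect to a common measure. Let $h_q(x)$ be the density for $F_q$, set to zero unless $q$ is good and $\|\nabla F_q(x)\|\le1$.

For fixed $x$ and $t>0$, the set $\{q:h_q(x)>t\}$ is invariant. By (S1), the codewords of its members all lie within $\iota^2$ of $Px$. Accuracy then prevents two members from being at distance $r$, so all components are finite. Integrating (G.1) over $t$ and $x$ gives
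$$\mathbb E\int\min\{h_q,h_{q'}\}\le\tfrac15.$$
When both vertices are good, the two assumed properties make the integral at least $1-0.65-0.1=0.25$. This event has probability at least $0.9$. Since $0.225>1/5$, we have a contradiction. ∎

**Proof of (3).** *Step 1: choose the parameters.* Assumption 2 gives $H\ge1$. Let $p$ be the largest odd integer with
$$p^{2J}\le\min\{H,d^{1-4/J}\}.$$
Then $p^J\ge3^{-J}\sqrt{\min\{H,d^{1-4/J}\}}$. Put $r=\lfloor d/(C_Jp^2)\rfloor$, with $C_J$ large enough that the level-$J$ solver has dimension at most $d$. Unused coordinates are ignored.

Since $p^{2J+8}\le d^{1-16/J^2}$ and $p^2\le d^{1/J}$, condition (A.2) holds for large $d$. A vertex fails to be good with probability $O_J(1/d)$. Moreover, $\eta_J=O_J(p^{-J}d^{-1/2})$.

*Step 2: rescale.* For a small $c_J>0$, set
$$\theta=\frac{c_JC_g\kappa\,p^J}{M^{J+1}},\qquad\lambda=\frac{B^JC_g}{L_s},\qquad f_q(x)=\theta\lambda F_q(x/\lambda).$$
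For good $q$, property (S2) and $p^{3J}\le H^{3/2}$ give
$$f_q(0)-\inf f_q\le2\theta\lambda M^{J+1}\le2c_JC_2^J\Delta\le\Delta.$$
This estimate and Assumption 2 imply
$$\theta M^{J+1}\sqrt B\le\theta M^{J+1}B^J\le\frac{L_s\Delta}{2C_g}\le\frac{C_g}2.$$
Hence $\|f_q\|_1\le C_g/2$ and $\|f_q\|_2\le L_s/2$. For good neighbors and sufficiently small $c_J$, property (S3) gives
$$\|f_q-f_{q'}\|_1\le\frac{C_g}{2m},\qquad\|f_q-f_{q'}\|_2\le\frac{L_s}{2m}.\tag{G.2}$$

*Step 3: apply privacy.* Divide the segment from $f_q$ to $f_{q'}$ into $\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ equal steps. By (G.2), each increment multiplied by $nN$ is admissible. Inequality (2) therefore gives
$$\operatorname{TV}(\mathcal A(f_q),\mathcal A(f_{q'}))\le0.6.$$
If the worst-case error were at most $\theta/20$, Markov's inequality would give $\|\nabla F_q(\hat x/\lambda)\|\le1$ with probability at least $0.95$. This contradicts Lemma G.1. Thus $\mathcal R_{\rm agg}\ge\theta/20$. One further factor of $\log d$ absorbs the constants that depend on $J$, which proves (3). ∎

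**Proof of Theorem 2.** We average an arbitrary mechanism over data sets with the same objective. This adapts the averaging used to make mechanisms for linear queries oblivious [18].

*Step 1: a finite set of records.* Let $\mathcal G$ contain the functions $nNf$, where $f$ ranges over all good $f_q$ and all intermediate objectives in Step 3 above. This set is finite. In units where $C_g=L_s=1$, it depends only on $d,J,p,\varepsilon$, because $nN\theta$ does not depend on $nN$.

Choose admissible losses $\ell_1,\dots,\ell_E$ that include every increment $g'-g$ between consecutive members of $\mathcal G$. Include also $g/k$ for every $g\in\mathcal G$, where $k$ is a sufficiently large integer. Each $g\in\mathcal G$ then has a representation $g=\sum_eh_g(e)\ell_e$ with $h_g\in\mathbb Z^E$.

*Step 2: randomize the representation.* Consider the lattice
$$\mathcal K=\Big\{h\in\mathbb Z^E:\ \sum_eh(e)\ell_e=0\Big\}.$$
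If $g'-g=\ell_e$, then $h_{g'}-h_g-\mathbf 1_e\in\mathcal K$. There are finitely many such vectors. Let $Z$ be uniform on a box in a basis of $\mathcal K$. For a sufficiently large box, translation by any of these vectors changes the law of $Z$ by at most $\varepsilon/20$ in total variation.

Encode a vector $h=h_g+Z$ as a data set $D(h)$. Reserve a block of slots for each $e$, and fill its first $|h(e)|$ slots with $\operatorname{sign}(h(e))\,\ell_e$. Leave all other slots empty. Since $p$ has finitely many possible values, the number of slots needed is bounded by some $N_0(d,J,\varepsilon)$.

*Step 3: transfer the bound.* The objective of $D(h_g+Z)$ is exactly $g/(nN)$. The rule $g\mapsto\mathcal A(D(h_g+Z))$ therefore has error at most the worst-case error of $\mathcal A$.

The data sets $D(h)$ and $D(h+\mathbf 1_e)$ are adjacent. By (1) and the choice of $Z$, the rule changes by at most $0.65\,\varepsilon$ in total variation between consecutive objectives. It thus changes by at most $0.65$ between good neighbors. Lemma G.1 again shows that the error exceeds $\theta/20$. ∎

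## H. Matching upper bounds

**Proof of (4).** *Step 1: recursive differences.* We use the fresh query of [1] with normalized steps, as in [4]. Set $T=\lceil H/\kappa\rceil$, $\gamma=H/T\le\kappa$, and $\alpha=\gamma C_g/L_s$. Starting from $x^0=0$ and $v^0=\nabla f(0)+\xi^0$, let
$$x^{t+1}=x^t-\alpha\frac{v^t}{\|v^t\|},\qquad v^t=(1-\gamma)\big(v^{t-1}-\nabla f(x^{t-1})\big)+\nabla f(x^t)+\xi^t.$$

The first query has sensitivity at most $C_g/(nN)$. Each later query has sensitivity at most
$$\frac{\gamma C_g+L_s\alpha}{nN}=\frac{2\gamma C_g}{nN}.$$
A Gaussian query with sensitivity $S$ and coordinate variance $\nu^2$ is $S^2/(2\nu^2)$-zCDP, and these costs add under adaptive composition [16]. Give $\xi^0$ the coordinate variance $C_g^2/(\varrho n^2N^2)$, and give the later noises $4\gamma^2T$ times that variance. The total cost is at most $\varrho$. This implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP [16], so $\varrho=\varepsilon^2/(16\log(1/\delta))$ suffices.

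The error $e^t=v^t-\nabla f(x^t)$ satisfies $e^t=(1-\gamma)e^{t-1}+\xi^t$. Since $\gamma T=H\ge1$,
$$\mathbb E\|e^t\|^2=O\big(C_g^2\kappa^2H\log(1/\delta)\big).$$
Smoothness gives
$$f(x^{t+1})\le f(x^t)-\alpha\|\nabla f(x^t)\|+2\alpha\|e^t\|+L_s\alpha^2/2.$$
A uniformly chosen iterate among $x^0,\dots,x^{T-1}$ therefore has error at most
$$\frac{\Delta}{\alpha T}+\frac{L_s\alpha}2+2\max_t\mathbb E\|e^t\|=O\big(C_g\kappa\sqrt{H\log(1/\delta)}\big).$$

*Step 2: exponential mechanism.* A minimizer of $f(x)+(C_g/m)\|x\|$ has gradient norm at most $C_g/m$ and lies within distance $m\Delta/C_g$ of the origin. By Assumption 2, that ball has a net of spacing $C_g/(mL_s)$ with at most $(3m^2)^d$ points. Some net point has gradient norm at most $2C_g/m$.

The score $\|\nabla f(x)\|$ has sensitivity at most $C_g/(nN)$. For sensitivity $S$ and $Q$ candidates, the exponential mechanism is $\varepsilon$-DP and has expected score within $O(S(1+\log Q)/\varepsilon)$ of the minimum [15]. Its error is thus $O(C_gd\log(2m)/m)$.

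Both mechanisms are aggregate, which completes the proof of Theorem 1. ∎
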